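# Overparameterized Deep Sobolev Regression: Exact Gradient Risk and a Holtsmark Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the gradient of a gradient-penalized network require the network to be small relative to the number $n$ of labels. We study the opposite regime, for ReQU networks with bounded derivatives in dimension $d\ge3$. However large the network is, a vanishing penalty level $\lambda$ gives a consistent gradient if and only if $n\lambda^d\to\infty$. We determine the squared gradient error with its leading constant. Its best order is $n^{-2/(3d-2)}$, and the noise enters through its moment of order $d/(d-1)$. At a random test point the error is of smaller order and is not asymptotically normal: it converges to the Holtsmark stable law, even under Gaussian noise. When the penalty is estimated, the results persist provided that the unlabeled sample is large relative to the network.

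## I. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $(X_i,Y_i)_{i=1}^n$ be independent observations from
$$Y=f_0(X)+\xi,\qquad X\sim\mu .$$
Building on double backpropagation [3], Ding, Duan, Jiao and Yang [1] estimate $f_0$ and $\nabla f_0$ together. Their deep Sobolev regressor (DORE) minimizes
$$\widehat L(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\lambda\int_\Omega|\nabla f|^2\,d\nu \tag{1}$$
over a class of ReQU networks. Its semi-supervised version (SDORE) replaces $\nu$ by the empirical measure of $m$ unlabeled points.

The error bounds in [1], and the sharper ones of Xu and Yang [2], contain the ratio of the complexity of the class to $n$. They give no information once the network has more weights than there are labels.

Two forms of regularization survive in that regime. One is the penalty. The other is the uniform bound on derivatives, which [1, Assumption 6] imposes to control the unlabeled sample. The penalty alone fails, because narrow spikes fit all labels at vanishing cost [4]. We will see that the derivative bound alone also fails. This raises the following questions.

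> *Do the penalty and the derivative bound together make the gradient consistent, with no restriction on the size of the network? If so, how large is the error, and what is its distribution?*

The answers come from one mechanism. Each noisy label raises a spike, whose slope is limited by the derivative bound and whose radius, of order $(n\lambda)^{-1/(d-1)}$, is set by the penalty. The cores of the spikes determine the mean squared error. Their far fields determine the error at a typical point.

### A. Contributions

(i) We prove an oracle inequality for the gradient with no complexity term and no convexity assumption (Lemma IV.1). We also identify the exact consistency threshold (Theorem IV.2).

(ii) We compute the asymptotic squared gradient error, including its constant and its distribution over $\Omega$ (Theorem V.1).

(iii) We prove a stable limit law of index $d/(d-1)$ for the gradient at random test points (Theorem V.2).

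(iv) We transfer these results to SDORE (Theorem V.3) and derive consequences for variable selection (Corollary VI.1).

### B. Main Results Overview

Table I compares the results. There $S$ is the number of weights and $s$ is the smoothness of $f_0$. Logarithms are omitted in the first two rows.

**Table I. Squared gradient error with tuned $\lambda$**

| Size of class | Error | Type of result | Source |
|---|---|---|---|
| $n^{d/(d+4s)}$ | $n^{-s/(d+4s)}$ | upper bound | [1] |
| $n^{d/(d+2s)}$ | $n^{-s/(d+2s)}$ | upper bound | [2] |
| any $S\gg n$ | $n^{-2/(3d-2)}$ | exact constant | Theorem V.1 |
| any $S\gg n^4$ | $n^{-1/d}$ at a random point | limit law | Theorem V.2 |

For $d=3$, the rate $n^{-2/7}$ is faster than the bound of [1] for every $s$. Our rate is slower than that of [2] and than the minimax rate [5]. Since it is exact, it measures the true cost of leaving the network size untuned.

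### C. Preliminaries and notations

We write $\mu_n$ and $\nu_m$ for the empirical measures of the labeled and unlabeled covariates. The norms of $L^2(\mu)$, $L^2(\nu)$ and $L^2(\mu_n)$ are $\|\cdot\|_\mu$, $\|\cdot\|_\nu$ and $\|\cdot\|_n$. Lebesgue norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, and $\omega_d$ is the area of the unit sphere. Constants $c,C$ do not depend on $n,m,\lambda,S$. Set
$$\alpha=\frac d{d-1},\quad h=n^{-1/d},\quad\theta=\frac h\lambda,\quad V=\theta^\alpha=(n\lambda^d)^{-\frac1{d-1}},\quad r=(n\lambda)^{-\frac1{d-1}} .$$
Then
$$r=\lambda V,\qquad nr^d=V,\qquad\lambda r^d=r/n,\qquad(nr^{d-2})^{-1}=\lambda r. \tag{2}$$

**Definition 1 (Slope-constrained networks).** Fix $B_0>0$, an integer $L\ge3+\lceil\log_2d\rceil$, and a convex body $K\subset\mathbb R^d$ that is invariant under sign changes of coordinates. Let $\mathrm{Lip}_K$ be the set of Lipschitz functions on $\overline\Omega$ with $\nabla f\in K$ almost everywhere. Let $\mathcal N_K(S)$ consist of those $f\in\mathrm{Lip}_K$ with $\|f\|_\infty\le B_0$ that are networks with activation $x_+^2$, depth at most $L$, and at most $S$ nonzero weights.

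The derivative bounds of [1] correspond to a box $K$.

### D. Organization

Section II discusses earlier work and Section III defines the estimators. Section IV treats consistency, and Section V gives the exact asymptotics. Section VI concerns variable selection, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Gradient-Penalized Networks

The closest results are the upper bounds of [1] and [2], which control the noise through the size of the class. Exact asymptotics are available for Sobolev training of random feature models [6], but there the gradients are observed and the dimension grows. We know of no earlier exact risk or limit law for the gradient of an overparameterized minimizer of (1). The concern that a network may flatten itself only where it is penalized is discussed in [7], and we use that construction in Theorem V.3(ii).

### B. Lipschitz-Constrained Regression

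Wang [8] determines the worst-case prediction risk of unpenalized Lipschitz least squares. Sup-norm rates for least squares are studied in [9], and prediction rates for networks with bounded Lipschitz constants in [10]. These results concern function values. Local tent perturbations, and bounds on the noise through the gradient energy, appear in [8], which credits them to Peng. Our inconsistency proof uses devices of the same kind.

### C. Dirichlet Energies with Point Data

The degeneracy of the unconstrained problem is described in [4], and graph Laplacian smoothing avoids it by discretization [11].

Our proofs borrow several ideas. Smoothing an empirical measure and bounding its $H^{-1}$ norm comes from optimal matching [12], [13]. Reducing a dilute system to a capacity problem is classical in homogenization [14]. Multipliers for gradient constraints come from elastic-plastic torsion [15]. The Holtsmark law describes the field of randomly placed charges or masses [16]. What has to be shown here is that a nonlinear, constrained estimator inherits that law.

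## III. Overparameterized Deep Sobolev Regression

**Assumption 1 (Design).** We have $d\ge3$, and $\Omega$ is bounded and connected with smooth boundary. The probability measures $\mu,\nu$ have densities $p,q\in C^2(\overline\Omega)$ that are positive on $\overline\Omega$.

**Assumption 2 (Noise).** The noise is independent of $X$, with $\mathbb E\xi=0$ and $0<\mathbb E\xi^2<\infty$.

**Assumption 3 (Regression function).** We have $f_0\in C^3(\overline\Omega)$, $\|f_0\|_\infty<B_0$ and $\nabla f_0(\overline\Omega)\subset\operatorname{int}K$. As in [1], [2], the normal derivative of $f_0$ vanishes on $\partial\Omega$.

Let $f^\lambda$ minimize $\|f-f_0\|_\mu^2+\lambda\|\nabla f\|_\nu^2$ over $H^1(\Omega)$, and let
$$\mathcal Af=p^{-1}\nabla\cdot(q\nabla f).$$

**Lemma III.1 (Population minimizer).** *Suppose Assumptions 1 to 3 hold. For $0<\lambda\le1$,*
$$\|f^\lambda-f_0\|_\infty+\|\nabla(f^\lambda-f_0)\|_\nu\le C\lambda,\qquad\|f^\lambda\|_{C^{1,3/4}(\overline\Omega)}\le C .$$
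*As $\lambda\to0$, we have $f^\lambda\to f_0$ in $C^1(\overline\Omega)$ and $(f^\lambda-f_0)/\lambda\to\mathcal Af_0$ in $H^1(\Omega)$.*

### A. Deep Sobolev regressor

Network classes need not be closed. By DORE we therefore mean any measurable $\hat f\in\mathcal F$ with $\widehat L(\hat f)\le\inf_{\mathcal F}\widehat L+1/n$.

**Assumption 4 (Overparameterization).** We have $S/n\to\infty$ and $\mathcal N_K(S)\subset\mathcal F\subset\mathrm{Lip}_K$.

This covers $\mathcal N_K(S)$, its convex hull as used in [1], deeper networks, and $\mathrm{Lip}_K$ itself.

### B. Semi-Supervised Deep Sobolev regressor

Let $Z_1,\dots,Z_m$ be independent draws from $\nu$, and let $\widehat L_m$ be (1) with $\nu_m$ in place of $\nu$. By SDORE we mean any measurable $\hat f_m\in\mathcal N_K(S)$ that minimizes $\widehat L_m$ over this class to within $1/n$.

## IV. Gradient Estimation without a Size Constraint

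The first result requires no smoothness or boundary condition on $f_0$.

**Lemma IV.1 (Oracle inequality).** *Suppose Assumptions 1 and 2 hold and $f_0$ is bounded. For every nonempty $\mathcal F\subset\mathrm{Lip}_K$ and $0<\lambda\le1$,*
$$\mathbb E\Big[\|\hat f-f^\lambda\|_n^2+\lambda\|\nabla(\hat f-f^\lambda)\|_\nu^2\Big]\le C\inf_{f\in\mathcal F}\Big\{\|f-f^\lambda\|_\mu^2+\lambda\|\nabla(f-f^\lambda)\|_\nu^2\Big\}+C\lambda V,$$
*where $C$ does not depend on $\mathcal F$.*

**Theorem IV.2 (Consistency threshold).** *Suppose Assumptions 1 to 4 hold and $0\le\lambda=\lambda_n\to0$.*

*(i) If $\lambda>0$, then $\mathbb E\|\nabla(\hat f-f_0)\|_\nu^2\le C(\lambda^2+V)$ for large $n$.*

*(ii) If $n\lambda^d$ is bounded, then for all small $\epsilon>0$,*
$$\limsup_{n\to\infty}\Pr\{\|\nabla(\hat f-f_0)\|_2\le\epsilon^d\}\le C\epsilon^2. \tag{3}$$

*Hence $\|\nabla(\hat f-f_0)\|_\nu\to0$ in probability if and only if $n\lambda^d\to\infty$.*

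The case $\lambda=0$ shows that the derivative bound alone is insufficient.

## V. Exact Risk and Limit Law

### A. Analysis for Deep Sobolev Regressor

A point has zero Newtonian capacity. Under a slope constraint its capacity becomes positive.

**Definition 2 (Constrained capacity).** For $a\in\operatorname{int}K$, let
$$c_K(a)=\inf\Big\{\int_{\mathbb R^d}|\nabla u|^2:\ u\in C_c^\infty(\mathbb R^d),\ u(0)=1,\ a+\nabla u\in K\Big\}.$$

This function is positive and continuous (Lemma A.3).

**Theorem V.1 (Exact risk).** *Suppose Assumptions 1 to 4 hold, $\lambda\to0$ and $n\lambda^d\to\infty$. For every $\varphi\in C(\overline\Omega)$,*
$$\int_\Omega\varphi\,|\nabla(\hat f-f_0)|^2=\lambda^2\int_\Omega\varphi\,|\nabla\mathcal Af_0|^2+V\,\mathbb E\Big|\frac{2\xi}d\Big|^{\alpha}\int_\Omega\frac{\varphi\,p}{q^{\alpha}\,c_K(\nabla f_0)^{1/(d-1)}}+o_P(\lambda^2+V).$$

Take $\varphi=q$ and suppose $f_0$ is not constant. Then $\mathcal Af_0$ is not constant, because $\int f_0\mathcal Af_0\,d\mu=-\|\nabla f_0\|_\nu^2$ while $\int\mathcal Af_0\,d\mu=0$. Both coefficients are therefore positive. Together with Theorem IV.2(ii), this shows that the best order over all sequences $\lambda\to0$ is
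$$n^{-2/(3d-2)},\qquad\text{attained at }\lambda\asymp n^{-1/(3d-2)} .$$
Further smoothness of $f_0$ does not improve it.

The root mean square of the stochastic error has order $\theta^{\alpha/2}$. At most points the error has the smaller order $\theta$.

**Theorem V.2 (Holtsmark limit).** *In the setting of Theorem V.1, suppose also that $S/n^4\to\infty$. Let $T_1,\dots,T_k$ be independent draws from a fixed density on $\Omega$, independent of the data. Then the vectors*
$$\lambda n^{1/d}\,\frac{q(T_j)}{p(T_j)^{1/\alpha}}\,\big(\nabla\hat f(T_j)-\nabla f^\lambda(T_j)\big),\qquad j=1,\dots,k,$$
*converge jointly in law to independent copies of a vector $\mathsf H$ with*
$$\mathbb Ee^{i\tau\cdot\mathsf H}=\exp\big(-\kappa_d\,\mathbb E|\xi|^\alpha\,|\tau|^\alpha\big),\qquad\kappa_d=\int_{\mathbb R^d}\Big(1-\cos\frac{y_1}{\omega_d|y|^d}\Big)dy .$$

For $d=3$ this is the classical Holtsmark law, with $\kappa_3=\sqrt2/15$. The limit has infinite variance. It does not depend on $K$, although the estimator would degenerate without $K$. By Lemma III.1, the choice $\lambda=n^{-1/(2d)}$ gives $|\nabla(\hat f-f_0)(T_1)|^2=O_P(n^{-1/d})$.

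### B. Analysis for Semi-Supervised Deep Sobolev Regressor

**Theorem V.3 (Unlabeled data).** *Suppose Assumptions 1 to 3 hold and $S/n\to\infty$. Put $\varepsilon_m=S\log S/m$.*

*(i) Let $\lambda\to0$ and $n\lambda^d\to\infty$. If $\varepsilon_m\to0$, then $\|\nabla(\hat f_m-f_0)\|_\nu\to0$ in probability. If $\varepsilon_m\log(1/V)=o(V)$, then Theorem V.1 holds for $\hat f_m$. If $\varepsilon_m=o(\theta^4)$ and $S/n^4\to\infty$, then Theorem V.2 holds for $\hat f_m$.*

*(ii) There is $c_0>0$ such that, if $m\le c_0S$, then (3) holds for $\hat f_m$. This is true for every sequence $\lambda\ge0$ and every placement of the penalty points.*

Thus the size of the network is limited by $m$ and not by $n$. Part (ii) includes the penalty evaluated only at the labeled points.

## VI. Application to Variable Selection

Following [1], let $\mathcal I(f)=\{k:\|D_kf\|_\nu>0\}$ be the relevant set of $f$. In the overparameterized regime it must be estimated with a threshold.

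**Corollary VI.1.** *(i) In the setting of Theorem V.1, let $t_n\to0$ with $t_n/(\lambda^2+V)\to\infty$. Then $\{k:\|D_k\hat f\|_\nu^2>t_n\}=\mathcal I(f_0)$ with probability tending to one.*

*(ii) In the setting of Theorem V.2, $\mathcal I(\hat f)=\{1,\dots,d\}$ with probability tending to one, whatever $\mathcal I(f_0)$ is.*

## VII. Conclusion

A gradient penalty and a derivative bound together give consistent gradients for arbitrarily large networks, although neither does so alone. The resulting error has an exact capacity formula and a non-Gaussian pointwise law.

Our results concern global near-minimizers and do not describe a training algorithm. We have not treated $d\le2$ or the transition at $S\asymp n$. The condition $S\gg n^4$ in Theorem V.2 comes from a crude approximation step, and we do not claim that it is necessary.

## Appendix A. Supplemental Definitions and Lemmas

Fix a linear extension operator $\mathcal E$ from $\Omega$ to functions supported in a fixed ball, bounded on $H^1$, $W^{1,\infty}$ and $C^{1,3/4}$. Higher-order reflection provides one. For Lipschitz $g$, let $\bar g$ be its Lebesgue mean on $\Omega$. Let $g_t(x)$ be the mean of $\bar g+\mathcal E(g-\bar g)$ over the ball $B(x,t)$. Then
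$$\|g-g_t\|_\infty\le Ct\|\nabla g\|_\infty,\qquad\|g-g_t\|_\infty\le Ct^{7/4}\|g\|_{C^{1,3/4}}. \tag{4}$$

**Lemma A.1 (Smoothing).** *Let $(X_i,\zeta_i)$ be i.i.d. with $\mathbb E\zeta^2<\infty$, and let $\mathbb G(g)=\frac1n\sum_i\zeta_ig(X_i)-\mathbb E[\zeta g(X)]$. For each $n$ and $t>0$ there is a random variable $W\ge0$ with $\mathbb EW^2\le C\mathbb E\zeta^2$ such that, for all Lipschitz $g$ simultaneously,*
$$|\mathbb G(g-g_t)|\le W\|g-g_t\|_\infty,\qquad|\mathbb G(g_t)|\le W\big\{(nt^{d-2})^{-1/2}\|\nabla g\|_2+n^{-1/2}|\bar g|\big\}.$$
*The constant $C$ does not depend on $t$. If $\zeta\equiv1$, the term with $\bar g$ can be dropped.*

*Proof.* The first bound holds with the factor $\frac1n\sum|\zeta_i|+\mathbb E|\zeta|$.

For the second, write $g_t=\bar g+u*\rho_t$, where $u=\mathcal E(g-\bar g)$ and $\rho_t$ is the uniform density on $B(0,t)$. Poincaré's inequality gives $\|\nabla u\|_{L^2(\mathbb R^d)}\le C\|\nabla g\|_2$. Let $e_\omega(x)=e^{i\omega\cdot x}$. Fourier inversion and Cauchy–Schwarz give
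$$|\mathbb G(u*\rho_t)|^2\le C\|\nabla g\|_2^2\int_{\mathbb R^d}\frac{|\hat\rho_1(t\omega)|^2}{|\omega|^2}\,|\mathbb G(e_\omega)|^2\,d\omega .$$
Since $\mathbb E|\mathbb G(e_\omega)|^2\le\mathbb E\zeta^2/n$ and $d\ge3$, the integral has mean at most $C\mathbb E\zeta^2/(nt^{d-2})$. Finally, $\mathbb E\,\mathbb G(1)^2\le\mathbb E\zeta^2/n$, and $\mathbb G(1)=0$ when $\zeta\equiv1$. Take $W$ to be the sum of the three normalized factors. ∎

Let $\beta$ be the centered tensor-product quadratic B-spline, and let $\Pi_sf=\sum_{k\in\mathbb Z^d}f(sk)\beta(\cdot/s-k)$. By a *spline* we mean a finite linear combination of translates and dilates of $\beta$.

**Lemma A.2 (Splines).** *A spline with $N$ terms is a ReQU network of depth $1+\lceil\log_2d\rceil$ with $O(N)$ weights. Moreover, for $f\in C^1$,*
$$|\Pi_sf-f|(x)+s|\nabla(\Pi_sf-f)|(x)\le Cs\sup_{|y-x|\le Cs}|\nabla f(y)-\nabla f(x)| .$$

*Proof.* A univariate quadratic B-spline is a combination of four ReQU units. One ReQU layer computes a product, because $4xy=(x+y)^2-(x-y)^2$ and $x^2=x_+^2+(-x)_+^2$. For the estimate, subtract the tangent plane at $x$, and use that $\Pi_s$ is local and reproduces affine functions. ∎

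**Lemma A.3 (Cost of a spike).** *Let $u$ be Lipschitz on $B=B(x,t)$, with mean $u_B$, and put $H=|u(x)-u_B|$.*

*(i) If $u$ is $\ell$-Lipschitz, then $\int_B|\nabla u|^2\ge c\,\ell^{2-d}H^d$.*

*(ii) The function $c_K$ is finite, positive and continuous on $\operatorname{int}K$.*

*(iii) For every compact $K_0\subset\operatorname{int}K$ and $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. If $a\in K_0$, $\operatorname{dist}(a+\nabla u,K)\le\delta$ a.e., and $H\le\delta t$, then*
$$\int_B|\nabla u|^2\ge(1-\epsilon)\,c_K(a)H^d .$$

*Proof.* Assume $H>0$. Put $v(y)=\pm(u(x\pm Hy)-u_B)/H$ on $B(0,t/H)$, with the same sign in both places, chosen so that $v(0)=1$. Then $v$ has mean zero, $\nabla v$ has the same range as $\nabla u$, and $\int|\nabla v|^2=H^{-d}\int_B|\nabla u|^2$. With $2^*=2d/(d-2)$, the Sobolev–Poincaré inequality $\|v\|_{L^{2^*}}\le C\|\nabla v\|_{L^2}$ holds with $C$ independent of the radius.

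(i) We have $t/H\ge1/\ell$ and $v\ge1/2$ on $B(0,1/(2\ell))$. The Sobolev–Poincaré inequality gives the claim.

(ii) A dilated bump shows finiteness, and (i) with $t\to\infty$ shows positivity. Given $s\in(0,1)$ and $a'$ close to $a$, we have $s(K-a)\subset K-a'$. The substitution $u\mapsto u(s\,\cdot)$ then gives $c_K(a')\le s^{2-d}c_K(a)$. The same holds with $a$ and $a'$ exchanged, so $c_K$ is continuous.

(iii) Suppose the claim fails. Then there are $a_j\to a\in K_0$ and normalized functions $v_j$, on balls exhausting $\mathbb R^d$, with $\operatorname{dist}(a_j+\nabla v_j,K)\le1/j$ and energy at most $(1-\epsilon)c_K(a_j)$. A subsequence converges locally uniformly to a Lipschitz $v$ with $v(0)=1$.

By convexity of $K$ and lower semicontinuity, $a+\nabla v\in K$, $v\in L^{2^*}(\mathbb R^d)$, and $\int|\nabla v|^2\le(1-\epsilon)c_K(a)$. Being Lipschitz and in $L^{2^*}$, the function $v$ vanishes at infinity. So for small $s>0$, the function $(v-s)_+$ has compact support and satisfies the constraint. Mollify it, and rescale as above so that its value at $0$ is one. This gives $c_K(a)\le(1-2s)^{-d}(1-\epsilon)c_K(a)$, which is false for small $s$. ∎

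Let $I_t$ be the set of *isolated* indices: those $i$ with $B(X_i,t)\subset\Omega$ and $|X_i-X_j|>2t$ for all $j\ne i$. The set $I_t$ is independent of the noise, and a union bound gives
$$\Pr\{i\notin I_t\}\le C(t+nt^d). \tag{5}$$

Let $\mathcal R_\lambda=(I-\lambda\mathcal A)^{-1}$ be the Neumann resolvent. For bounded $u$, $0<\lambda\le1$ and $\phi=\mathcal R_\lambda u$, we use three standard estimates:
$$\|\phi\|_\infty\le\|u\|_\infty,\qquad\|\nabla\phi\|_\infty\le C\lambda^{-1/2}\|u\|_\infty,\qquad\|\phi\|_{C^{1,3/4}}\le C(\|\phi\|_\infty+\|\mathcal A\phi\|_\infty). \tag{6}$$
They are the maximum principle, Stewart's resolvent estimate [17, Section 3.1.5], and the $W^{2,4d}$ estimate [18, Chapter 2] combined with Morrey's embedding.

## Appendix B. Proofs of Results in Section III

*Proof of Lemma III.1.* We have $f^\lambda=\mathcal R_\lambda f_0$. Since $f_0$ lies in the domain of $\mathcal A$,
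$$(f^\lambda-f_0)/\lambda=\mathcal Af^\lambda=\mathcal R_\lambda\mathcal Af_0 .$$
The sup-norm and Hölder bounds follow from (6), and convergence in $C^1$ follows by compactness. The operator $-\mathcal A$ is nonnegative and self-adjoint on $L^2(\mu)$, with form $\|\nabla\cdot\|_\nu^2$ on $H^1$. By the spectral theorem, $\mathcal R_\lambda$ does not increase this form and tends strongly to the identity on $H^1$. Apply this to $\mathcal Af_0\in C^1(\overline\Omega)$. ∎

## Appendix C. Proofs of Results in Section IV

Put $b=f_0-f^\lambda$ and $\eta_i=\xi_i+b(X_i)$. Define
$$M(g)=\frac1n\sum_i\eta_ig(X_i)-\int bg\,d\mu,\qquad Q_n(g)=\|g\|_n^2+\lambda\|\nabla g\|_\nu^2 .$$
We write $Q_n(\cdot,\cdot)$ for the associated bilinear form. The Euler equation $\lambda\int\nabla f^\lambda\cdot\nabla g\,d\nu=\int bg\,d\mu$ gives
$$J(g):=\widehat L(f^\lambda+g)-\widehat L(f^\lambda)=Q_n(g)-2M(g). \tag{7}$$
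Throughout, $\hat g=\hat f-f^\lambda$.

*Proof of Lemma IV.1.* If $\|\nabla g\|_\infty\le C$, then $|\bar g|\le\|g\|_n+C$. Also $n^{-1/2}\le h^\alpha\le r$. Lemma A.1 with $\zeta=\eta$ and $t=r$, together with (2) and (4), gives
$$|M(g)|\le CW\big(r+\sqrt{rQ_n(g)}\big). \tag{8}$$
For fixed $f\in\mathcal F$, (7) yields $Q_n(\hat g)\le Q_n(f-f^\lambda)+2M(\hat f-f)+1/n$. Apply (8) to $\hat f-f$, whose gradient is bounded by $\operatorname{diam}K$. Young's inequality gives
$$Q_n(\hat g)\le C\{Q_n(f-f^\lambda)+(1+W^2)r+1/n\}. \tag{9}$$
Take expectations and use $1/n\le r=\lambda V$. ∎

From now on Assumption 3 holds and $\lambda\to0$. Put $f^\sharp=\Pi_h\mathcal Ef^\lambda$ and $e=f^\sharp-f^\lambda$. The spline $f^\sharp$ has $O(n)$ terms. By Lemmas III.1 and A.2, $\|e\|_\infty\le Ch^{7/4}$ and $\|\nabla e\|_\infty\le Ch^{3/4}$. Since $\alpha\le3/2$ and $e$ is deterministic,
$$Q_n(e)=o(h^\alpha),\qquad M(e)=o_P(h^\alpha). \tag{10}$$
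Fix $\delta_0>0$ such that, for large $n$, the balls of radius $2\delta_0$ around all values of $\nabla f^\lambda$ and $\nabla f^\sharp$ on $\overline\Omega$ lie in $K$.

*Proof of Theorem IV.2.* Part (i) follows from (9) with $f=f^\sharp$, from (10), and from Lemma III.1. For (ii), suppose $\lambda\le Ch$.

*Step (I). A competitor.* Fix a spline $u$ supported in the unit ball, with $u(0)>0$ and $\|\nabla u\|_\infty\le\delta_0$. With $t=\epsilon h$, put
$$v=\sum_{i\in I_t}\operatorname{sign}(\xi_i)\,t\,u\big((\cdot-X_i)/t\big).$$
The summands have disjoint supports. Thus $f^\sharp+v$ has $O(n)$ weights and lies in $\mathcal N_K(S)$ for large $n$. Moreover,
$$Q_n(v)\le C(t^2+\epsilon^dh),\qquad M(v)=\frac{t\,u(0)}n\sum_{i\in I_t}|\xi_i|+O(\lambda t).$$
By (5) and Markov's inequality, $\frac1n\sum_{I_t}|\xi_i|\ge\mathbb E|\xi|/2$ with probability at least $1-C\epsilon^d-o(1)$. For small $\epsilon$, with probability of the same form, (10) gives
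$$J(\hat g)\le J(e+v)+1/n\le-c\epsilon h. \tag{11}$$

*Step (II). A small gradient error cannot achieve this gain.* Apply Lemma A.1 with $t=\epsilon^2h$. Using $2Wn^{-1/2}\|\hat g\|_n-\|\hat g\|_n^2\le W^2/n$, we get
$$-J(\hat g)\le2M(\hat g)-\|\hat g\|_n^2\le CWh\big(\epsilon^2+\epsilon^{2-d}\|\nabla\hat g\|_2\big)+o_P(h).$$
If (11) holds and $\|\nabla\hat g\|_2\le2\epsilon^d$, then $W\ge c/\epsilon$, outside an event of vanishing probability. Since $\Pr\{W\ge c/\epsilon\}\le C\epsilon^2$ and $f^\lambda\to f_0$ in $C^1$, this proves (3). The final equivalence follows by passing to subsequences. ∎

## Appendix D. Proofs of Results in Section V

Suppose $\lambda\to0$ and $V\to0$. Call a random sequence $g$ *admissible* if $f^\lambda+g\in\mathrm{Lip}_K$ and $Q_n(g)=O_P(r)$. By (9) and (10), $\hat g$ is admissible. For admissible $g$,
$$\|g\|_1=O_P(\sqrt r),\qquad\|g\|_\infty=o_P(1). \tag{12}$$
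The first bound follows from Lemma A.1 applied to $|g|$, with $\zeta\equiv1$ and $t=r$. The second follows from the first and the Lipschitz bound.

### A. Deep Sobolev Regressor

*Proof of Theorem V.1.* For positive $w\in C(\overline\Omega)$, define
$$\gamma_w(x,s)=\max_{a\ge0}\big\{2|s|a-w(x)c_K(\nabla f_0(x))a^d\big\}=\frac{(d-1)\,|2s/d|^\alpha}{\big(w(x)\,c_K(\nabla f_0(x))\big)^{1/(d-1)}},$$
and let $\Lambda(w)=\mathbb E\gamma_w(X,\xi)$. We bound the gain from fitting noise for every weight $w$, attain the bound at $w=q$, and then differentiate in $w$.

*Step (I). For every admissible $g$,*
$$2M(g)-\lambda\int_\Omega w|\nabla g|^2\le r\Lambda(w)+o_P(r). \tag{13}$$

Fix $\epsilon\in(0,1)$, and take $\delta$ from Lemma A.3(iii) with $K_0=\nabla f_0(\overline\Omega)$. Fix $R>1$ and put $t=Rr$. Since $n^{-1/2}=o(r)$, Lemma A.1 gives
$$|M(g_t)|\le R^{1-d/2}O_P(r)+o_P(r),$$
where the $O_P$ term is tight uniformly in $R$.

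Next consider $M(g-g_t)$, and recall that $\|g-g_t\|_\infty\le CRr$. The terms containing $b$ are $O(\lambda Rr)$. The terms with $i\notin I_t$ sum to $o_P(r)$ by (5), because $t\to0$ and $nt^d=R^dV\to0$. The balls $B_i=B(X_i,t)$, $i\in I_t$, are disjoint. Hence the left side of (13) is at most $\sum_{I_t}\Gamma_i+2M(g_t)+o_P(r)$, where
$$\Gamma_i=\frac2n|\xi_i|H_i-\lambda\int_{B_i}w|\nabla g|^2,\qquad H_i=|g(X_i)-g_t(X_i)|.$$

Lemma A.3(i) and (2) show that $\Gamma_i\le C|\xi_i|^\alpha r/n$. They also show that $\Gamma_i>0$ forces $H_i\le C_1|\xi_i|^{1/(d-1)}r$.

Suppose $\Gamma_i>0$ and $|\xi_i|\le s_R:=(\delta R/C_1)^{d-1}$. Then $H_i\le\delta t$. For large $n$, we have $\operatorname{dist}(\nabla f_0(X_i)+\nabla g,K)\le\delta$ and $w\ge(1-\epsilon)w(X_i)$ on $B_i$. So Lemma A.3(iii) gives
$$\Gamma_i\le(1-\epsilon)^{-2/(d-1)}\,\gamma_w(X_i,\xi_i)\,r/n .$$
By the law of large numbers,
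$$\frac1r\sum_{i\in I_t}\Gamma_i\le(1-\epsilon)^{-2/(d-1)}\Lambda(w)+C\,\mathbb E\big[|\xi|^\alpha1_{|\xi|>s_R}\big]+o_P(1).$$
Let $n\to\infty$, then $R\to\infty$, then $\epsilon\to0$. This proves (13).

*Step (II). For every $\epsilon>0$ there is an admissible $g^\epsilon$ with $f^\lambda+g^\epsilon\in\mathcal N_K(S)$ for large $n$, and*
$$J(g^\epsilon)\le-r(\Lambda(q)-2\epsilon)+o_P(r). \tag{14}$$

Choose $s_0$ with $\mathbb E[\gamma_q(X,\xi)1_{|\xi|>s_0}]<\epsilon$. For each $(x,s)\in\overline\Omega\times[-s_0,s_0]$ there is $u\in C_c^\infty(\mathbb R^d)$ with
$$\nabla f_0(x)+\nabla u(\mathbb R^d)\subset\operatorname{int}K,\qquad2su(0)-q(x)\int|\nabla u|^2>\gamma_q(x,s)-\epsilon .$$
For $s=0$, take $u=0$. Otherwise take a near-minimizer $u_0$ in Definition 2, form $a\,u_0(\cdot/a)$ with $|a|$ the maximizer in $\gamma_q$ and $\operatorname{sign}a=\operatorname{sign}s$, and multiply by a number slightly below one.

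Both properties survive replacing $u$ by a fine spline approximation and moving $(x,s)$ slightly. By compactness, finitely many splines suffice, with a common margin from $\partial K$ and supports in a common ball $B(0,R)$. Let $u_i$ be the spline assigned to $(X_i,\xi_i)$, and put
$$v=\sum_{i\in I_{Rr},\ |\xi_i|\le s_0}r\,u_i\big((\cdot-X_i)/r\big),\qquad g^\epsilon=e+v .$$
The network $f^\sharp+v$ has at most $C_\epsilon n$ weights, and it satisfies both constraints in Definition 1 for large $n$. By (2), $Q_n(v)=O(r)$. Since $\|v\|_n^2=O(r^2)$ and $\|bv\|_\infty=O(\lambda r)$,
$$J(v)=-\frac rn\sum_{i\in I_{Rr},\ |\xi_i|\le s_0}\Big\{2\xi_iu_i(0)-q(X_i)\int|\nabla u_i|^2\Big\}+o(r).$$
By (10) and Cauchy–Schwarz, $J(e+v)=J(v)+o_P(r)$. Now (5) and the law of large numbers give (14).

*Step (III). Differentiation in the weight.* Since $\epsilon$ is arbitrary and $1/n=o(r)$,
$$\lambda\int q|\nabla\hat g|^2-2M(\hat g)\le J(\hat g)\le-r\Lambda(q)+o_P(r). \tag{15}$$
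Add (13) with $w=q+s\varphi$, for small $|s|$, and divide by $r=\lambda V$:
$$-\frac sV\int\varphi|\nabla\hat g|^2\le\Lambda(q+s\varphi)-\Lambda(q)+o_P(1).$$
Letting $s\to0$ from both sides shows that, in probability,
$$\frac1V\int\varphi|\nabla\hat g|^2\ \to\ -\frac{d}{ds}\Lambda(q+s\varphi)\Big|_{s=0}=\mathbb E\Big|\frac{2\xi}d\Big|^\alpha\int\frac{\varphi\,p}{q^\alpha c_K(\nabla f_0)^{1/(d-1)}} .$$

*Step (IV). Bias and cross term.* Lemma III.1 gives the bias term. The cross term is $2\lambda\int\Psi_n\cdot\nabla\hat g$, where $\Psi_n=\varphi\nabla(f^\lambda-f_0)/\lambda$ converges in $L^2$. For every vector field $\Psi\in C_c^\infty(\Omega)$,
$$\Big|\int\Psi_n\cdot\nabla\hat g\Big|\le\|\Psi_n-\Psi\|_2\,O_P(\sqrt V)+\|\nabla\cdot\Psi\|_\infty\|\hat g\|_1 .$$
By (12), $\|\hat g\|_1=o_P(\sqrt V)$. Since such fields are dense in $L^2$, the cross term is $o_P(\lambda\sqrt V)=o_P(\lambda^2+V)$. ∎

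*Proof of Theorem V.2.* Let $f^\star$ be the exact minimizer of $\widehat L$ over $\mathrm{Lip}_K$. It exists by compactness and is unique by strict convexity. The sequence $g=f^\star-f^\lambda$ is admissible. Steps (I) to (IV) prove the theorem for $f^\star$, and Step (V) passes to $\hat f$.

*Step (I). The multiplier of the constraint has small mass.* Put $\ell(\phi)=M(\phi)-Q_n(g,\phi)$. If $\|\nabla\phi\|_\infty\le\delta_0$, then $f^\lambda+\phi\in\mathrm{Lip}_K$. The variational inequality for $f^\star$ and (8) then give
$$\ell(\phi)\le\ell(g)\le M(g)=O_P(r).$$
By homogeneity, $|\ell(\phi)|\le O_P(r)\|\nabla\phi\|_\infty$ uniformly in $\phi$. The Hahn–Banach and Riesz theorems yield a vector measure $\sigma$ on $\overline\Omega$ with
$$\ell(\phi)=\lambda\int\nabla\phi\cdot d\sigma\quad\text{for }\phi\in C^1(\overline\Omega),\qquad\|\sigma\|_{TV}=O_P(V). \tag{16}$$
We use $\sigma$ only in pathwise inequalities, so its measurability is not needed.

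*Step (II). An improved $L^1$ bound.* We claim that
$$\int|g|\,d\mu+\int|g|\,d\mu_n=o_P(h/\sqrt\lambda). \tag{17}$$
Let $\phi=\mathcal R_\lambda\operatorname{sign}(g)$. By (6), $\|\phi\|_\infty\le1$, $\|\nabla\phi\|_\infty\le C\lambda^{-1/2}$ and $\|\phi\|_{C^{1,3/4}}\le C/\lambda$. Testing the equation for $\phi$ against $g$ gives
$$\int|g|\,d\mu=M(\phi)-\ell(\phi)-(\mu_n-\mu)(g\phi).$$
We bound the three terms in turn.

For the first, Lemma A.1 with $t=Rh$ and the second bound in (4) give
$$|M(\phi)|\le CW\frac h{\sqrt\lambda}\big(R^{7/4}h^{1/4}\theta^{1/2}+R^{1-d/2}+o(1)\big).$$
Since $R$ is arbitrary, this is $o_P(h/\sqrt\lambda)$.

For the second, $\ell(\phi)=O_P(r/\sqrt\lambda)$ and $r/h=V^{1/d}\to0$.

For the third, Lemma A.1 with $\zeta\equiv1$ and $t=h$ gives $|(\mu_n-\mu)\psi|\le O_P(h)\|\nabla\psi\|_\infty$ uniformly in $\psi$. By (12), $\|\nabla(g\phi)\|_\infty=o_P(\lambda^{-1/2})$.

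This bounds the first integral in (17). The last inequality with $\psi=|g|$ then bounds the second.

*Step (III). Linearization.* Fix an open set $\Omega'$ with closure in $\Omega$, and a cutoff $\chi\in C_c^\infty(\Omega)$ equal to one on $\Omega'$. Put $u=\chi qg$ and regard $M$ as a signed measure. Taking $\phi=\chi\psi$ in (16) and integrating by parts gives, in distributions on $\mathbb R^d$,
$$(\lambda^{-1}-\Delta)u=\lambda^{-1}\chi M+F_0-\nabla\cdot F_1,$$
where
$$F_0=\lambda^{-1}(u\,dx-g\chi\,\mu_n)+g\,\nabla\cdot(q\nabla\chi)\,dx-\nabla\chi\cdot\sigma,\qquad F_1=g\big(\nabla(\chi q)+q\nabla\chi\big)dx-\chi\sigma .$$
We have $h/\sqrt\lambda=\theta\sqrt\lambda$ and $V=o(\theta)$. So (16) and (17) imply
$$\|F_0\|_{TV}=o_P(\theta/\sqrt\lambda),\qquad\|F_1\|_{TV}=o_P(\theta).$$

Let $G_\lambda(x)=\lambda^{1-d/2}G_1(x/\sqrt\lambda)$ be the fundamental solution of $\lambda^{-1}-\Delta$. The Bessel kernel satisfies $|\nabla G_1(x)|\le C|x|^{1-d}e^{-|x|/2}$, and $\nabla G_1(x)\sim-x/(\omega_d|x|^d)$ as $x\to0$. Convolution gives
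$$\nabla u=\theta N+\nabla G_\lambda*F_0-\Xi,\qquad\Xi=\nabla G_\lambda*(\nabla\cdot F_1), \tag{18}$$
where
$$N(z)=\sum_{i=1}^n\big(U_i(z)-\mathbb EU_i(z)\big),\qquad U_i(z)=h^{d-1}\eta_i\,\chi(X_i)\,\nabla G_\lambda(z-X_i).$$
Since $\|\nabla G_\lambda\|_{L^1}=C\sqrt\lambda$, the term $\nabla G_\lambda*F_0$ is $o_P(\theta)$ in $L^1$.

The distribution $\Xi$ is an $L^1$ function, because the other terms in (18) are. It is the image of $F_1$ under the Fourier multiplier $-\omega\omega^\top/(\lambda^{-1}+|\omega|^2)$. This multiplier satisfies Mikhlin's condition uniformly in $\lambda$, so it has weak type $(1,1)$ with a uniform constant [19, Theorem 6.2.7]. Apply that inequality to mollifications of $F_1$, and pass to the limit using $\Xi\in L^1$. For every $\epsilon>0$ we obtain
$$\big|\{|\Xi|>\epsilon\theta\}\big|\le C\|F_1\|_{TV}/(\epsilon\theta)=o_P(1).$$

On $\Omega'$ we have $q\nabla g=\nabla u-g\nabla q$, and $\|g\|_1=o_P(\theta)$. Since $T_j$ has a density and is independent of the data,
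$$q(T_j)\nabla g(T_j)/\theta=N(T_j)+o_P(1)\quad\text{on }\{T_j\in\Omega'\}. \tag{19}$$

*Step (IV). The stable limit.* Fix distinct $z_1,\dots,z_k\in\Omega'$ and vectors $\tau_1,\dots,\tau_k$. Put $U=\sum_j\tau_j\cdot U_1(z_j)$. To compute $n\mathbb E[e^{iU}-1-iU]$, split $\Omega$ into the Voronoi cells of the $z_j$. On the $j$th cell substitute $X_1=z_j+hy$. The Jacobian $h^d$ cancels the factor $n$.

On this cell $|U|\le C(1+|\xi_1|)|y|^{1-d}$. Since $h/\sqrt\lambda\to0$ and $\|b\|_\infty\to0$, we also have $U\to\xi_1\tau_j\cdot y/(\omega_d|y|^d)$ pointwise. The integrand is dominated by $C(1+\xi_1^2)\min(|y|^{1-d},|y|^{2-2d})$, which is integrable because $d\ge3$. The imaginary part of the limit is odd in $y$. Rotation and scaling therefore give
$$n\,\mathbb E[e^{iU}-1-iU]\ \to\ -\kappa_d\,\mathbb E|\xi|^\alpha\sum_jp(z_j)|\tau_j|^\alpha .$$
Also $n|\mathbb EU|^2\le Ch^{d-2}\to0$. Hence $(\mathbb Ee^{i(U-\mathbb EU)})^n$ converges to the exponential of this limit.

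Thus the vectors $N(z_j)/p(z_j)^{1/\alpha}$ converge to independent copies of $\mathsf H$. Condition on the test points, use (19), and let $\Omega'$ exhaust $\Omega$. This proves the theorem for $f^\star$.

*Step (V). Finite networks.* Let $t=h^2$. Let $\mathbf n$ be a smooth compactly supported extension of the outer normal. For large $n$, the map $\Phi(x)=x-2t\,\mathbf n(x)$ is a diffeomorphism that sends the $t$-neighborhood of $\Omega$ into $\Omega$, and $D\Phi=I+O(t)$.

Let $f_1$ be a smooth mollification of $f^\star\circ\Phi$ at radius $t/2$. Its gradient lies within $Ct$ of $K$, its Hessian is $O(1/t)$, and $\|f_1-f^\star\|_\infty\le Ct$. Jensen's inequality and a change of variables give $\|\nabla f_1\|_\nu^2\le\|\nabla f^\star\|_\nu^2+Ct$.

Put $f_2=(1-C_2t)\Pi_{t^2}f_1$, keeping only the terms whose support meets $\overline\Omega$. By Lemma A.2 and $0\in\operatorname{int}K$, we have $f_2\in\mathrm{Lip}_K$ if $C_2$ is large. This spline has $O(t^{-2d})=O(n^4)$ terms. By (12), it lies in $\mathcal N_K(S)$ with probability tending to one. Moreover, $\widehat L(f_2)\le\widehat L(f^\star)+O_P(t)$.

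The variational inequality for $f^\star$ now gives
$$\lambda\|\nabla(\hat f-f^\star)\|_\nu^2\le\widehat L(\hat f)-\widehat L(f^\star)\le O_P(h^2)+1/n=o_P(\lambda\theta^2). \tag{20}$$
Therefore (19) also holds with $\hat g$ in place of $g$. ∎

### B. Semi-Supervised Deep Sobolev Regressor

*Proof of Theorem V.3.*

*Step (I). The empirical penalty.* For $f\in\mathcal N_K(S)$, put $\psi_f=|\nabla f|^2-|\nabla f^\lambda|^2$. These functions are uniformly bounded, and $\|\psi_f\|_\nu\le C\|\nabla(f-f^\lambda)\|_\nu$.

After unused units are deleted, there are at most $e^{CS\log S}$ sparsity patterns. For each pattern, the chain rule expresses $|\nabla f|^2$ as a ReLU–ReQU network of bounded depth with $O(S)$ weights, as in [1, Appendix A]. Such an architecture has pseudo-dimension $O(S\log S)$ [20, Theorem 7]. So the class $\{\psi_f\}$ has uniform $L^2$ covering numbers at most $(C/\epsilon)^{CS\log S}$.

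The maximal inequality for such classes [21, Corollary 5.1] gives, for $0<s\le C$,
$$\mathbb E\sup_{\|\psi_f\|_\nu\le s}|(\nu_m-\nu)\psi_f|\le C\Big(s\sqrt{\varepsilon_m\log(e+1/s)}+\varepsilon_m\log(e+1/s)\Big). \tag{21}$$

*Step (II). Proof of (i).* Take $s$ constant in (21). Then $\hat f_m$ minimizes $\widehat L$ over $\mathcal N_K(S)$ to within $1/n+O_P(\lambda\sqrt{\varepsilon_m})$. Using this tolerance in (9) proves consistency. If $\varepsilon_m=o(\theta^4)$, the tolerance is $o_P(\lambda\theta^2)$, so (20) and the limit law hold.

Now suppose $\varepsilon'=\varepsilon_m\log(1/V)=o(V)$, and put
$$D=\sup_{f\in\mathcal N_K(S)}\frac{|(\nu_m-\nu)\psi_f|}{V+\|\nabla(f-f^\lambda)\|_\nu^2}.$$
Summing (21) over the shells where the denominator lies in $[4^jV,4^{j+1}V)$ gives $\mathbb ED\le C(\sqrt{\varepsilon'/V}+\varepsilon'/V)\to0$.

The quantity $\widehat L_m(f^\lambda+g)-\widehat L_m(f^\lambda)$ differs from $J(g)$ by at most $D(r+Q_n(g))$. For $g=\hat f_m-f^\lambda$, comparison with $g^\epsilon$ therefore yields
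$$J(g)\le J(g^\epsilon)+o_P(1)\,(r+Q_n(g)).$$
By (8), $J(g)\ge Q_n(g)/2-O_P(r)$. Hence $g$ is admissible and satisfies (15). Steps (III) and (IV) in the proof of Theorem V.1 use only these two facts.

*Step (III). Proof of (ii).* Let $f=f^\sharp+v$ be the competitor from the proof of Theorem IV.2(ii), constructed with $\lambda=0$. For each coordinate $k$, put
$$\pi_k(s)=s-\int_{-\infty}^s\sum_z\big(1-|y-z|/\delta\big)_+\,dy,$$
where $z$ runs over the distinct $k$th coordinates of the penalty points. For small $\delta$, we have $0\le\pi_k'\le1$, $\pi_k'(z)=0$ and $|\pi_k(s)-s|\le m\delta$.

Let $\pi(x)=(\pi_k(x_k))_{k\le d}$. Each $\pi_k$ is a one-layer ReQU network with $O(m)$ weights. With an identity layer inserted between $\pi$ and $f$, the network $f\circ\pi$ has depth at most $L$ and $O(n+m)$ weights.

The gradient of $f\circ\pi$ vanishes at every penalty point. The function $f$ satisfies its constraints strictly, and $K$ is stable under shrinking coordinates. So $f\circ\pi\in\mathcal N_K(S)$ when $n$ is large and $c_0,\delta$ are small.

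Letting $\delta\to0$ shows that the unpenalized loss of $\hat f_m$ is at most that of $f$ plus $1/n$. This gives (11) with $\lambda=0$, and Step (II) in the proof of Theorem IV.2 gives (3). ∎

## Appendix E. Proofs of Results in Section VI

*Proof of Corollary VI.1.* By Theorem IV.2(i), the score $\|D_k\hat f\|_\nu^2$ is $O_P(\lambda^2+V)$ for irrelevant $k$. For relevant $k$ it converges to a positive limit. This proves (i).

For (ii), fix $k$ and take $T\sim\nu$. By (19) and (20), on $\{T\in\Omega'\}$,
$$q(T)D_k\hat f(T)/\theta=a_n(T)+N_k(T)+o_P(1),$$
where the function $a_n=qD_kf^\lambda/\theta$ is deterministic. For each $z\in\Omega'$, the variable $N_k(z)$ has an atomless limit law, so its distribution functions converge uniformly. It follows that $\Pr\{D_k\hat f(T)=0,\ T\in\Omega'\}\to0$. This probability is at least $\nu(\Omega')\Pr\{k\notin\mathcal I(\hat f)\}$. A union bound over $k$ completes the proof. ∎

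## References

[1] Z. Ding, C. Duan, Y. Jiao and J. Z. Yang, "Semi-supervised deep Sobolev regression: Estimation and variable selection by ReQU neural network," arXiv:2401.04535.

[2] Y. Xu and J. Z. Yang, "Gradient-penalized deep learning under convex losses: Joint estimation of functions and their gradients," arXiv:2612.34297.

[3] H. Drucker and Y. Le Cun, "Improving generalization performance using double backpropagation," *IEEE Trans. Neural Netw.*, vol. 3, 1992.

[4] B. Nadler, N. Srebro and X. Zhou, "Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data," *NIPS*, 2009.

[5] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[6] K. E. Fisher, M. T. C. Li, Y. Marzouk and T. Schorlepp, "Precise asymptotic analysis of Sobolev training for random feature models," arXiv:2511.03050.

[7] D. Varga, A. Csiszárik and Z. Zombori, "Gradient regularization improves accuracy of discriminative models," arXiv:1712.09936.

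[8] X. Wang, "Risk and bias of least squares in convex and Lipschitz regression," arXiv:2612.35456.

[9] "Sup-norm convergence rates of nonparametric least squares estimators via local perturbations," arXiv:2612.09358.

[10] J. Shi, Z. Chen, J. Huang and H. Wang, "Optimal deep nonparametric regression with uniformly bounded Lipschitz constants," arXiv:2611.23979.

[11] A. Green, S. Balakrishnan and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," arXiv:2106.01529.

[12] L. Ambrosio, F. Stra and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, vol. 173, 2019.

[13] S. G. Bobkov and M. Ledoux, "A simple Fourier analytic proof of the AKT optimal matching theorem," *Ann. Appl. Probab.*, vol. 31, 2021.

[14] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

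[15] H. Brezis, "Multiplicateur de Lagrange en torsion élasto-plastique," *Arch. Ration. Mech. Anal.*, vol. 49, 1972.

[16] S. Chandrasekhar, "Stochastic problems in physics and astronomy," *Rev. Mod. Phys.*, vol. 15, 1943.

[17] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, 1995.

[18] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, SIAM, 2011.

[19] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.

[20] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[21] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximation of suprema of empirical processes," *Ann. Statist.*, vol. 42, 2014.
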